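# PARALLEL UNMASKING WITH TWO SYMBOLS: A SHORT PROOF OF EXACT MINIMAX BATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion sampler that produces $n$ tokens in $K$ calls loses the dependence among tokens that share a call. A recent theorem determines the deterministic batch sizes that minimize this loss in the worst case, relative to the smaller of total and dual total correlation. Its proof rests on Reed–Solomon codes, two case analyses and an induction, and it assumes an alphabet of prime-power size at least $n-1$. We give a short, self-contained proof. The hard target is a sequence of tosses of a biased coin that is, with small probability, stuck on heads. The greedy schedule is feasible by concavity and optimal by the pigeonhole principle. Since the hard targets are binary, the minimax formula holds for every alphabet with at least two symbols. We also recover the original statement that codes attain the worst case exactly.

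## 1 INTRODUCTION

Parallel unmasking reveals a sequence in batches and samples the tokens of each batch independently given the earlier ones. Even with exact conditionals, this introduces an error that depends on the batch sizes and on the target distribution. Anonymous (2026, Theorem 4.2) finds the best deterministic batch sizes for an unknown target: the minimax risk is the least level at which a certain greedy recurrence finishes within $K$ steps. How much machinery does this theorem require, and does its value depend on the large alphabet in its hypothesis?

Earlier work reduces the error to a one-dimensional profile of the target (Lavenant & Zanella, 2025; Chen et al., 2026) and bounds it by total and dual total correlation (Chen et al., 2026; Zhao & Cai, 2026). The extreme profiles are step functions. They are classically realized by linear codes over large fields, both in the study of average and symmetric entropy functions (Chen et al., 2009; Chen & Yeung, 2014) and in lower bounds for unmasking (Chen et al., 2026). Mixtures of product laws have served as examples of nonuniform profiles (Wainwright, 2026; Secchi & Zanella, 2026). The only proof of the exact minimax theorem that we know is the original one. It realizes each step by a projective Reed–Solomon code, locates the worst position in a batch by a three-case calculation, proves by further cases that a rounded greedy map is monotone, and compares schedules by induction.

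We keep the profile reduction, which we reprove, and replace the arguments that follow it. The risk is a ratio that is unchanged when the profile is shifted or rescaled. A hard target may therefore carry an arbitrarily small step, and one rare hidden bit can put such a step at any position. For the optimization, the greedy nodes serve both sides: at most $K$ of them give a schedule, while $K+1$ of them defeat every schedule.

This paper makes three contributions.

- **Hard targets from one hidden bit.** A single application of Bayes' rule gives the matching lower bound for every schedule, without finite fields (Lemma 3.2).
- **Optimal batching without cases or induction.** Each direction of the greedy characterization takes a few lines (Lemma 4.1).
- **The full theorem, on every alphabet.** The value and the optimal schedule are the same for all alphabet sizes $q\ge2$ (Theorem 4.2). Codes enter only to verify the clause of the original theorem that names them.

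## 2 Background and Motivation

**A rare event can delay dependence.** Suppose that a coin shows heads with probability $\epsilon$, unless it is stuck on heads, which has prior odds $\epsilon^k$. A tail settles the question. After $m$ heads in a row, the odds that the coin is stuck are $\epsilon^{k-m}$. When it is stuck, each of the first $k$ tosses thus removes about $\log(1/\epsilon)$ of the surprise, and later tosses remove comparatively little. This is the pattern of a dimension-$k$ code, whose first $k$ symbols are equally informative and determine the rest.

The closest constructions we know are the noisy repeated bit of Wainwright (2026), whose hidden bit is fair, and a parity perturbation of three rare bits in Anonymous (2026, Appendix H.2). The latter gives a sharp bound at length three by letting dependence vanish. Tuning the prior odds to $\epsilon^k$ lets us reach every step at every length.

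**A failed greedy run is a certificate.** Each greedy node is the first position that cannot safely share a batch with the previous node. If there are more nodes than batches, some batch contains such a pair. This is the classical packing–covering argument for intervals, usually attributed to Gallai. Table 1 lists what these observations replace.

Table 1: The two proofs. Appendix letters in the middle column refer to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| The loss is linear in the profile | Chain rule (A) | Same idea |
| The bound for each schedule is sharp | Projection ranks of projective codes, $q\ge n-1$ (C) | Bayes' rule for one bit, $q\ge2$ |
| The greedy schedule is feasible | Three-case comparison of ratios (B.2) | Two endpoints and concavity |
| No schedule does better | Monotonicity by cases, then induction (B.3) | Pigeonhole principle |

## 3 From targets to step profiles

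Fix $n\ge3$ and an alphabet $\mathcal X$ of finite size $q\ge2$. A target is a law $p$ for $X=(X_1,\dots,X_n)\in\mathcal X^n$. Logarithms are natural, and $z_+=\max\{z,0\}$.

**Schedules and risk.** A $K$-batch schedule $\mathcal N$ consists of starts $1=N_1<\dots<N_K\le n$. With $N_{K+1}=n+1$, its batches are the intervals $\{N_a,\dots,N_{a+1}-1\}$. Let $s(j)$ be the start of the batch containing $j$. For a uniformly random permutation $\pi$, the sampler and its loss are

$$
Q_{\pi,\mathcal N}(x)=\prod_{j=1}^n p\big(x_{\pi_j}\mid x_{\pi_1},\dots,x_{\pi_{s(j)-1}}\big),
\qquad
E_{\mathcal N}(p)=\mathbb E_\pi D_{\mathrm{KL}}(p\,\|\,Q_{\pi,\mathcal N}).
\tag{1}
$$

The total and dual total correlations are

$$
\mathrm{TC}(p)=\sum_i H(X_i)-H(X),\qquad
\mathrm{DTC}(p)=H(X)-\sum_i H(X_i\mid X_{-i}).
$$

Both are positive when $p$ is not a product law, as we check after Eq. (8). The risk of a schedule and the minimax value over $K$-batch schedules are

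$$
\mathrm{risk}_{\mathcal N}(p)=\frac{E_{\mathcal N}(p)}{\min\{\mathrm{TC}(p),\mathrm{DTC}(p)\}},
\qquad
R^{(q)}_{n,K}=\min_{\mathcal N}\ \sup_{p\text{ non-product}}\mathrm{risk}_{\mathcal N}(p).
\tag{2}
$$

**Loads.** Let $d_{\mathcal N}(k)$ be the number of positions after $k$ in the batch containing $k$. Put $w_x=\min\{x,n-x\}$ for real $x\in[0,n]$, and

$$
M_{\mathcal N}=\max_{1\le k<n}\frac{d_{\mathcal N}(k)}{w_k}.
\tag{3}
$$

**Profiles and steps.** The profile of $p$ is the vector $h(p)\in\mathbb R^n$ with entries

$$
h_j=\mathbb E_\pi H\big(X_{\pi_j}\mid X_{\pi_1},\dots,X_{\pi_{j-1}}\big).
$$

Write $\mathbf 1$ for the all-ones vector. For $1\le k<n$, the step $\sigma^k\in\mathbb R^n$ consists of $k$ ones followed by $n-k$ zeros.

**Lemma 3.1 (Profile map).** Every profile is nonincreasing. For each schedule $\mathcal N$ there is a linear map $\Lambda:\mathbb R^n\to\mathbb R^3$ such that, for all $p$ and $1\le k<n$,

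$$
\Lambda h(p)=\big(E_{\mathcal N}(p),\mathrm{TC}(p),\mathrm{DTC}(p)\big),\qquad
\Lambda\mathbf 1=0,\qquad
\Lambda\sigma^k=\big(d_{\mathcal N}(k),\,n-k,\,k\big).
\tag{4}
$$

This restates the identities of Lavenant & Zanella (2025) and Chen et al. (2026); monotonicity goes back to Han (1978). Appendix A derives the lemma from the chain rule. The next lemma shows that, up to shift and scale, every step is a limit of binary profiles.

**Lemma 3.2 (Binary steps).** For each $1\le k<n$ there are laws $p_\epsilon$ on $\{0,1\}^n$ and numbers $a_\epsilon>0$ and $c_\epsilon$ such that

$$
\frac{h(p_\epsilon)-c_\epsilon\mathbf 1}{a_\epsilon}\longrightarrow\sigma^k
\qquad\text{as }\epsilon\downarrow0.
$$

*Proof.* For $0<\epsilon<1$, let $T$ be a bit with $\Pr(T=1)/\Pr(T=0)=\epsilon^k$, and put $\eta=\Pr(T=1)$. If $T=1$, set every $X_i$ to $1$. If $T=0$, draw the $X_i$ independently from $\mathrm{Bernoulli}(\epsilon)$. Let $p_\epsilon$ be the law of $X$, and set

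$$
a_\epsilon=\eta\log(1/\epsilon),\qquad c_\epsilon=H(X_1\mid T),\qquad g_m=H(T\mid X_1,\dots,X_m)\quad(0\le m\le n).
$$

The coordinates are i.i.d. given $T$, so their order is irrelevant. Expanding $H(T,X_j\mid X_1,\dots,X_{j-1})$ in two ways gives

$$
h_j-c_\epsilon=g_{j-1}-g_j.
\tag{5}
$$

A prefix containing a zero determines $T$. The prefix of $m$ ones has probability $\eta$ jointly with $T=1$, and probability $\eta t$ jointly with $T=0$, where $t=\epsilon^{m-k}$. Hence

$$
g_m/\eta=\log(1+t)+t\log(1+1/t).
\tag{6}
$$

The first term is within $\log2$ of $\log\max\{1,t\}=(k-m)_+\log(1/\epsilon)$, and the second lies in $[0,1]$. Thus $g_m/a_\epsilon\to(k-m)_+$. By Eq. (5), $(h_j-c_\epsilon)/a_\epsilon$ tends to $1$ for $j\le k$ and to $0$ for $j>k$. □

## 4 Exact minimax schedules on every alphabet

**Greedy nodes.** For a level $\rho\ge0$, start from $u_1=1$ and iterate

$$
u_{r+1}=\min\{n+1,\ u_r+1+\lfloor\rho\,w_{u_r}\rfloor\}
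\tag{7}
$$

until $n+1$ is reached. The terms that are at most $n$ are the greedy nodes, and $G_n(\rho)$ is their number.

**Lemma 4.1 (Schedule or obstruction).** Let $\rho\ge0$.

(a) If every greedy node is a start of $\mathcal N$, then $M_{\mathcal N}\le\rho$.

(b) If $\mathcal N$ has fewer than $G_n(\rho)$ batches, then $M_{\mathcal N}>\rho$.

*Proof.* (a) Given $1\le k<n$, let $u$ be the last greedy node at or before $k$, and let $v+1$ be the next term of the recurrence. Then $u\le k\le v\le n$ and $d_{\mathcal N}(k)\le v-k$. The inequality

$$
v-x\le\rho\,w_x
$$

holds at $x=u$ by Eq. (7), and at $x=v$ because $w_v\ge0$. Its left side is affine and its right side is concave, so it holds at $x=k$.

(b) Some batch contains two greedy nodes. Being an interval, it contains two consecutive ones, $u_r<u_{r+1}\le n$. Then

$$
d_{\mathcal N}(u_r)\ge u_{r+1}-u_r=1+\lfloor\rho\,w_{u_r}\rfloor>\rho\,w_{u_r}.\qquad\square
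$$

**Theorem 4.2 (Exact minimax batching).** Let $n\ge3$, $1\le K\le n$ and $q\ge2$.

1. Every schedule satisfies $\sup_{p\text{ non-product}}\mathrm{risk}_{\mathcal N}(p)=M_{\mathcal N}$.

2. The minimax value does not depend on $q$:
$$
\boxed{R^{(q)}_{n,K}=\min_{\mathcal N}\max_{1\le k<n}\frac{d_{\mathcal N}(k)}{w_k}=\min\{\rho\ge0:G_n(\rho)\le K\}.}
$$
The greedy nodes at this level, completed in any way to $K$ starts, form an optimal schedule.

3. If $q\ge n-1$ is a prime power, then for every $1\le k<n$ the uniform law on an $[n,k]$ projective Reed–Solomon code has profile $(\log q)\sigma^k$. It attains the supremum in part 1 whenever $k$ attains the maximum in Eq. (3).

For prime powers $q\ge n-1$, together with the upper bound on all alphabets, this is Theorem 4.2 of Anonymous (2026). The following four paragraphs prove it.

**Why no target exceeds the largest load.** Put $\delta_k=h_k-h_{k+1}\ge0$, so that $h=h_n\mathbf 1+\sum_{k<n}\delta_k\sigma^k$. Applying $\Lambda$ gives

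$$
(E_{\mathcal N},\mathrm{TC},\mathrm{DTC})=\sum_{k=1}^{n-1}\delta_k\,\big(d_{\mathcal N}(k),\,n-k,\,k\big).
\tag{8}
$$

A non-product law has $\mathrm{TC}>0$, so some $\delta_k$ is positive and $\mathrm{DTC}>0$ too. Each $d_{\mathcal N}(k)$ is at most both $M_{\mathcal N}(n-k)$ and $M_{\mathcal N}k$. Therefore $\mathrm{risk}_{\mathcal N}(p)\le M_{\mathcal N}$.

**Why two symbols suffice.** Choose $k$ attaining the maximum in Eq. (3), and place the laws of Lemma 3.2 on any two symbols of $\mathcal X$. Applying $\Lambda$ to the limit in that lemma gives

$$
\frac1{a_\epsilon}\big(E_{\mathcal N}(p_\epsilon),\mathrm{TC}(p_\epsilon),\mathrm{DTC}(p_\epsilon)\big)\longrightarrow\big(d_{\mathcal N}(k),\,n-k,\,k\big).
$$

So $p_\epsilon$ is non-product for small $\epsilon$, and its risk tends to $d_{\mathcal N}(k)/w_k=M_{\mathcal N}$. This proves part 1.

**Why the greedy level is the value.** By part 1, $R^{(q)}_{n,K}=\min_{\mathcal N}M_{\mathcal N}$, a minimum over finitely many schedules. If $G_n(\rho)\le K$, the greedy nodes can be completed to $K$ starts because $K\le n$, and every completion has $M_{\mathcal N}\le\rho$ by Lemma 4.1(a). If $G_n(\rho)>K$, every $K$-batch schedule has $M_{\mathcal N}>\rho$ by Lemma 4.1(b). Hence $G_n(\rho)\le K$ exactly when $\rho\ge R^{(q)}_{n,K}$, and the completions at $\rho=R^{(q)}_{n,K}$ are optimal. This proves part 2.

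**Why codes attain the supremum.** Choose distinct points $\alpha_1,\dots,\alpha_n\in\mathbb F_q\cup\{\infty\}$, which is possible because $n\le q+1$. For a polynomial $f(z)$ over $\mathbb F_q$ of degree below $k$, let $f(\infty)$ be its coefficient of $z^{k-1}$. The uniform law on the projective extension of the Reed–Solomon code (Reed & Solomon, 1960) is the law of $(f(\alpha_1),\dots,f(\alpha_n))$ for uniform $f$.

Suppose that $f$ vanishes at $k$ of these points. Either it has $k$ roots in $\mathbb F_q$, or it has $k-1$ roots and degree below $k-1$. In both cases $f=0$. Evaluation at any $k$ of the points is therefore a linear bijection onto $\mathbb F_q^k$. Thus any $k$ coordinates are independent and uniform, and they determine the others. This gives $h=(\log q)\sigma^k$, and by Eq. (4) the risk is exactly $d_{\mathcal N}(k)/w_k$. This proves part 3. □

**An example.** Take $(n,K)=(10,5)$. At $\rho=2/3$ the greedy nodes are $1,2,4,7,10$, which start five batches. For $1/2\le\rho<2/3$ they are $1,2,4,7,9,10$, and five batches cannot separate these six positions. The value is therefore $2/3$, already for binary sequences.

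**The role of the alphabet.** The dependence of $p_\epsilon$ vanishes with $\epsilon$. These targets determine the ratio in Eq. (2), but their absolute loss is small and they need not attain the supremum. Exact steps do require a large alphabet: Appendix B shows that realizing all of them forces $q\ge n-1$. That fact is not used in the proof above.

## 5 Conclusion

Once the loss is written in terms of the entropy profile, exact minimax batching follows from three elementary facts. A rare hidden bit produces any step profile in the limit, an affine function that lies below a concave one at two points lies below it in between, and $K$ batches cannot separate $K+1$ positions. The resulting proof covers the whole original theorem and shows that its value and optimal schedule are the same for every vocabulary with at least two symbols.

## A THE PROFILE MAP

This appendix proves Lemma 3.1. Exchanging $\pi_u$ and $\pi_j$ preserves the law of $\pi$, so

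$$
\mathbb E_\pi H\big(X_{\pi_j}\mid X_{\pi_1},\dots,X_{\pi_{u-1}}\big)=h_u\qquad(u\le j).
\tag{9}
$$

Conditioning reduces entropy, so $h_j\le h_u$.

By Eqs. (1) and (9), $\mathbb E_\pi\mathbb E_p[-\log Q_{\pi,\mathcal N}(X)]=\sum_jh_{s(j)}$. The chain rule gives $H(X)=\sum_jh_j$. By definition, $\sum_iH(X_i)=nh_1$ and $\sum_iH(X_i\mid X_{-i})=nh_n$. Hence $(E_{\mathcal N},\mathrm{TC},\mathrm{DTC})=\Lambda h$ for the linear map

$$
\Lambda h=\sum_{j=1}^n\big(h_{s(j)}-h_j,\ \ h_1-h_j,\ \ h_j-h_n\big).
$$

This map vanishes on $\mathbf 1$. On $\sigma^k$, its three coordinates count the positions $j$ with $s(j)\le k<j$, with $j>k$, and with $j\le k$. These counts are $d_{\mathcal N}(k)$, $n-k$ and $k$. □

## B EXACT STEPS REQUIRE A LARGE ALPHABET

This appendix complements part 3 of Theorem 4.2 by showing that the step $\sigma^2$ alone forces its size condition. The proof adapts a collision argument for the Kilian–Nisan bound on threshold secret sharing (see Bogdanov et al., 2020).

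**Proposition B.1 (Alphabet size of an exact step).** If a target on $\mathcal X^n$ has $h_1=h_2>h_3=\dots=h_n$, then $q\ge n-1$.

*Proof.* The differences $h_1-h_2$ and $h_3-h_n$ are the averages of the nonnegative quantities $I(X_i;X_l)$ and $I(X_l;X_{-l}\mid X_i,X_j)$ over distinct indices. All these quantities therefore vanish. Since $h_1>h_n$, some coordinate, say $X_n$, depends on the vector $Y$ of the other $n-1$ coordinates. Choose a symbol $b$ for which

$$
\varphi(y)=\Pr(X_n=b\mid Y=y)-\Pr(X_n=b)
$$

is not identically zero on the support of $Y$. The vanishing of $I(X_i;X_n)$ gives $\mathbb E[\varphi(Y)\mid Y_i]=0$ for every $i$. The vanishing of $I(X_n;Y\mid Y_i,Y_j)$ shows that $\varphi$ takes the same value at support points that agree in two coordinates.

Draw $Y^+$ and $Y^-$ independently from the laws proportional to $\Pr(Y=y)\,(\pm\varphi(y))_+$. Because $\mathbb E[\varphi(Y)\mid Y_i]=0$, these laws have the same positive normalizing constant and the same one-coordinate marginals. By the Cauchy–Schwarz inequality, $\Pr(Y_i^+=Y_i^-)\ge1/q$ for each $i$. On the other hand, $\varphi(Y^+)>0>\varphi(Y^-)$, so the two vectors agree in at most one coordinate. Taking expectations gives $(n-1)/q\le1$. □
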